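# Ideal tree-structured wavelet denoising under a false positive budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Gaussian white noise model with quadratic risk, the Hard Tree estimator is known to have the largest maxiset of the Vertical Block Thresholding family. We determine how far it can be improved by estimators that, like it, make few false positives, that is, seldom use a wavelet at and below which the signal vanishes. Among all tree-structured keep-or-kill estimators with the usual finest level and a bounded expected number of false positives, there is a largest maxiset. It is the linear span of the Hard Tree maxiset, it is strictly larger than that maxiset, and an explicit pruning rule attains it. More generally, allow $O(n^\gamma)$ false positives, where $n$ is the size of a tree whose variance equals the target rate. Then a largest maxiset exists if and only if $\gamma<1/2$ or $\gamma\ge1$. These results rest on a lower bound that holds at each individual function. For $\gamma<1/2$, its asymptotic constant is exact at every function of positive Besov regularity, among arbitrary estimators that respect the budget.

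**AMS 2000 subject classifications:** 62G05, 62G20, 62J15, 41A25, 42C40.

**Keywords and phrases:** CART, false positives, lower bounds, maxiset and oracle approaches, tree structure, wavelet estimators.

## 1. Introduction

The large wavelet coefficients of a function with localized features tend to lie along branches of the dyadic tree. Tree-structured estimators exploit this by keeping a coefficient only together with its ancestors (Engel [14], Donoho [12], Autin [3]). Autin, Freyermuth and von Sachs [4] placed the CART-like and Hard Tree estimators in one family, Vertical Block Thresholding (VBT). They proved that, at a common threshold, the Hard Tree estimator has the largest maxiset of the family. In their simulations it nevertheless stays well behind the Tree-Oracle, and they conclude that false negatives should be reduced without adding false positives.

This paper determines how far that can be done. We replace the VBT family by one of its properties: whatever the signal, the expected number of false positives stays within a given budget. We obtain three results.

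- **A lower bound at every function** (Theorem 5.1). An estimator with a small budget loses the energy of all subtrees whose total energy is below an explicit level, even if it was designed for that very function. For budgets below the square-root transition described next, and functions of positive Besov regularity, the resulting constant is exact (Theorem 5.2).
- **The ideal maxiset** (Theorem 5.4). For tree-structured estimators with a bounded budget, it is the linear span of the Hard Tree maxiset. This remains true for budgets $O(n^\gamma)$ with $\gamma<1/2$, where $n$ is the size of a tree whose variance equals the rate. For $1/2\le\gamma<1$ there is no ideal estimator. For $\gamma\ge1$ the maxiset of the Tree-Oracle is reached.
- **An explicit ideal estimator** (Theorem 5.3 and Corollary 5.1). If its noise level is divided by 14, its risk at every function is within an absolute factor of that of any tree-structured estimator with budget one.

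Ideal maxisets have previously been obtained for classes defined by the form of the rule, such as limited and elitist rules (Autin, Picard and Rivoirard [7]) and horizontal block rules (Autin, Freyermuth and von Sachs [5]). Without a constraint on false positives, model selection mimics the Tree-Oracle up to a constant (Birgé and Massart [8]; see Autin et al. [6] for maxisets). The case $\gamma\ge1$ is thus essentially known, and is included to complete the picture.

The tension between risk and false discoveries appears in Donoho [11] and Abramovich et al. [2]. The closest lower bounds we know are those of Song and Cheng [20], who show that avoiding false positives costs a logarithm in the worst case over sparse vectors; see also Abraham, Castillo and Roquain [1] for testing risks. Worst-case bounds cannot exclude a given function from a maxiset, which is what we need. Rosset et al. [18] optimize power at a fixed alternative under strong error control, through a linear program for exchangeable hypotheses.

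Several of our tools are borrowed. Sparse mixtures, and exceedance counts at twice the signal amplitude, come from Ingster [15] and Donoho and Jin [13]. Top-down testing is as in Meinshausen [17]. Bonferroni corrections with an estimated number of null hypotheses go back to Schweder and Spjøtvoll [19]. The square root has the same origin as in Li [16]: a squared distance in dimension $n$ can be estimated with accuracy $\sqrt n$.

Section 2 describes the model, Section 3 the estimator and Section 4 the maxiset setting. The results are stated in Section 5 and discussed in Section 6. Section 7 contains the proofs.

## 2. Model and background

### 2.1. Wavelet setting and model

We expand $f\in L_2([0,1])$ in a periodized orthonormal wavelet basis, $f=\alpha\phi+\sum_v\theta_v\psi_v$. The *nodes* $v=(j,k)$, $j\ge0$, $0\le k<2^j$, have level $|v|=j$ and children $(j+1,2k)$ and $(j+1,2k+1)$. We observe
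$$\hat\alpha=\alpha+\epsilon\xi_0,\qquad \hat\theta_v=\theta_v+\epsilon\xi_v,$$
with independent standard Gaussian errors. The risk is $R_\epsilon(\hat f,f)=\mathbb E_f\|\hat f-f\|_2^2$. We denote by $\Phi$ the standard Gaussian distribution function, and put $\bar\Phi=1-\Phi$ and $\log_+x=\log\max(x,1)$.

As in [4], we fix $m\ge4\sqrt3$, put $\lambda_\epsilon=m\epsilon\sqrt{\log\epsilon^{-1}}$, and define $j_\lambda$ by $2^{-j_\lambda}\le\lambda^2<2^{1-j_\lambda}$. Throughout, $\epsilon$ ranges over an interval $(0,\epsilon_0)$ on which $\lambda_\epsilon$ is increasing and smaller than 1. We put $\mathbb T_\epsilon=\{v:|v|<j_{\lambda_\epsilon}\}$.

### 2.2. Tree-structured wavelet estimators

Let $\mathcal P(v)$ and $\mathcal C(v)$ be the sets of ancestors and descendants of $v$, both including $v$. For a set $S$ of nodes, write $\|x\|_S^2=\sum_{v\in S}x_v^2$.

A *tree* is a finite, possibly empty, set $\mathcal T$ that contains the ancestors of its elements. Its *leaves* are its nodes without a child in $\mathcal T$, and $\mathrm{lf}(\mathcal T)$ is their number. Its boundary $\partial\mathcal T$ consists of the $|\mathcal T|+1$ nodes outside $\mathcal T$ whose strict ancestors all lie in $\mathcal T$. The sets $\mathcal C(u)$, $u\in\partial\mathcal T$, partition the complement $\mathcal T^c$.

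**Definition 2.1.** An estimator is *tree-structured* if it has the form $\hat f_{\mathcal T}=\hat\alpha\phi+\sum_{v\in\mathcal T}\hat\theta_v\psi_v$, where the tree $\mathcal T\subseteq\mathbb T_\epsilon$ is any measurable function of the data.

The risk of the Tree-Oracle is
$$\mathcal R_\epsilon(f)=\min_{\mathcal T\subseteq\mathbb T_\epsilon}\left(\|\theta\|^2_{\mathcal T^c}+\epsilon^2(|\mathcal T|+1)\right).$$

The VBT estimators $\hat f_p$, $1\le p\le\infty$, prune $\mathbb T_\epsilon$ from the bottom by comparing $\ell_p$-means of vertical blocks with $\lambda_\epsilon$. The Hard Tree estimator $\hat f_\infty$ uses the smallest tree containing $\{v\in\mathbb T_\epsilon:|\hat\theta_v|>\lambda_\epsilon\}$, and every $\hat f_p$ uses a subtree of it [4, Proposition 3.1].

### 2.3. False positives

The *energy below* $v$ is $E_v=\|\theta\|^2_{\mathcal C(v)}$. We call $v$ *void* for $f$ if $E_v=0$. In the Haar basis, this means that $f$ is constant on the support of $\psi_v$.

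**Definition 2.2.** A *false positive* of an estimator $\hat f$ is a node that is void for the true function and satisfies $\langle\hat f,\psi_v\rangle\ne0$. The estimator has *budget* $\nu>0$ if its expected number of false positives is at most $\nu$ for every true function in $L_2([0,1])$.

The tables of [4] count as false every kept coefficient with $|\theta_v|\le\epsilon$. Our count is smaller, so our lower bounds also apply to estimators that control theirs.

A void node kept by $\hat f_p$ has a descendant $w\in\mathbb T_\epsilon$ with $\epsilon|\xi_w|>\lambda_\epsilon$. Hence every VBT estimator has budget $j_{\lambda_\epsilon}2^{j_{\lambda_\epsilon}+1}\epsilon^{m^2/2}$, which tends to zero.

## 3. Vertical block thresholding with a margin

A *block at* $v\in\mathbb T_\epsilon$ is a connected subset of $\mathcal C(v)\cap\mathbb T_\epsilon$ containing $v$. By the Catalan bound, there are at most $4^l$ blocks at $v$ with $l$ nodes. For an array $x$ and $c>0$, define the *gain*
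$$G_v(x,c)=\max_{S\text{ block at }v}\left(\|x\|_S^2-c^2|S|\right).$$
It satisfies $G_v=x_v^2-c^2+\sum_w\max(G_w,0)$, where $w$ runs over the children of $v$ in $\mathbb T_\epsilon$. The maximum is attained by the block $\mathcal F_v(x,c)$ grown from $v$ by repeatedly adding all children with positive gain. For a *margin* $\tau\ge0$, put
$$\mathcal T(x,c,\tau)=\{v\in\mathbb T_\epsilon:\ G_u(x,c)>\tau\text{ for all }u\in\mathcal P(v)\}.$$
Two properties follow from the recursion.

- **(P1)** $\mathcal T(x,c,0)$ maximizes $\|x\|_{\mathcal T}^2-c^2|\mathcal T|$ over the trees $\mathcal T\subseteq\mathbb T_\epsilon$.
- **(P2)** $\mathcal T(x,c,\tau)\cap\mathcal C(u)$ is contained in $\mathcal F_u(x,c)$, and is empty unless $G_u(x,c)>\tau$.

Thus $\mathcal T^{\mathcal O}=\mathcal T(\theta,\epsilon,0)$ attains $\mathcal R_\epsilon(f)$, and it contains no void node. The CART-like estimator $\hat f_2$ uses $\mathcal T(\hat\theta,\lambda_\epsilon,0)$.

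**Definition 3.1.** For $\nu>0$, let
$$\hat n=|\mathcal T(\hat\theta,6\epsilon,0)|,\qquad\hat\tau=8\epsilon^2\log_+\frac{3(\hat n+1)}{\nu},\qquad\mathcal T^\star=\mathcal T(\hat\theta,15\epsilon,\hat\tau).$$
The *margin estimator* is $\hat f^\star_\nu=\hat f_{\mathcal T^\star}$.

It is computed in $O(|\mathbb T_\epsilon|)$ operations. The estimator $\hat f_2$ charges a logarithm to every node of a block, and $\hat f_\infty$ requires a single node to pay it. The margin estimator charges it once and lets the nodes of the block share it. The numerical constants are chosen for the proofs.

## 4. Maxiset approach

Fix $s>0$ and put
$$r=\frac2{1+2s},\qquad\rho_\epsilon=\lambda_\epsilon^{2-r}=\lambda_\epsilon^{\frac{4s}{1+2s}},\qquad n_\epsilon=\rho_\epsilon/\epsilon^2=\epsilon^{-r+o(1)}.$$
A *procedure* is a family of estimators indexed by $\epsilon$. Following Cohen et al. [10], its maxiset is
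$$MS(\hat f)=\{f:\ R_\epsilon(\hat f,f)=O(\rho_\epsilon)\text{ as }\epsilon\to0\}.$$
A member of a class of procedures is *ideal* if its maxiset contains that of every other member.

For $\gamma\ge0$, let $\mathcal E_\gamma$ be the class of all procedures with budget $O(n_\epsilon^\gamma)$, and let $\mathcal{TS}_\gamma$ be the subclass of tree-structured ones. The VBT family lies in $\mathcal{TS}_0$.

We use one maxiset result from [4] (Theorem 5.1 and Corollary 5.1 there), with its two conditions merged into one. Let $\mathcal H_f(\lambda)$ be the smallest tree containing $\{v:|v|<j_\lambda,\ |\theta_v|>\lambda\}$. Then, for every $p$,
$$MS(\hat f_p)\subseteq MS(\hat f_\infty)=\Big\{f:\ \sup_{0<\lambda<1}\lambda^{r-2}\|\theta\|^2_{\mathcal H_f(\lambda)^c}<\infty\Big\}.\tag{1}$$

## 5. Main results

### 5.1. Functional spaces: Definitions and embeddings

For $u>0$, the Besov space $\mathcal B^u_{2,\infty}$ is defined by $\sum_{|v|\ge J}\theta_v^2=O(2^{-2uJ})$. For $\lambda>0$, the set $\mathcal T_f(\lambda)=\{v:E_v>\lambda^2\}$ is a tree, of the kind used in adaptive approximation since Birman and Solomyak [9]. The energy it leaves out is
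$$B_f(\lambda)=\sum_v\theta_v^2\,\mathbf 1\{E_v\le\lambda^2\}=\sum_{v\in\partial\mathcal T_f(\lambda)}E_v,$$
and we put $B_f(0)=0$.

**Definition 5.1.** Let $\Lambda(f)=\limsup_{\lambda\to0}\lambda^{r-2}B_f(\lambda)$ and $W_r^\star=\{f:\Lambda(f)<\infty\}$. Put
$$\mathcal M_s=\mathcal B_{2,\infty}^{\frac s{1+2s}}\cap W_r^\star,\qquad\mathcal M_s^{\mathcal O}=\{f:\mathcal R_\epsilon(f)=O(\rho_\epsilon)\}.$$

The second space is the maxiset of the Tree-Oracle. The first corresponds to approximation by trees whose complexity is measured by the number of leaves.

**Proposition 5.1.**

1. *A function belongs to $W_r^\star$ if and only if $\sigma_n(f):=\inf\{\|\theta\|^2_{\mathcal T^c}:\mathrm{lf}(\mathcal T)\le n\}=O(n^{-2s})$.*
2. *$\mathcal M_s$ is a vector space, and $\mathcal M_s\subsetneq\mathcal M_s^{\mathcal O}\subseteq\mathcal B_{2,\infty}^{s/(1+2s)}$.*

**Proposition 5.2.** *We have $\mathcal M_s=MS(\hat f_\infty)+MS(\hat f_\infty)$, so $\mathcal M_s$ is the linear span of the Hard Tree maxiset. Moreover, there is $f_0\in\mathcal M_s$ such that, for every $1\le p\le\infty$,*
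$$\limsup_{\epsilon\to0}\frac{R_\epsilon(\hat f_p,f_0)}{\rho_\epsilon\,(\log\epsilon^{-1})^{2s/(1+2s)}}>0.$$

In particular, the Hard Tree maxiset is not a vector space.

### 5.2. Risk bounds at a fixed function

**Theorem 5.1.** *Let $\hat f$ be any estimator with budget $\nu$. Let $f\in L_2([0,1])$, $t>0$ and $z\ge0$, and suppose that $b=\epsilon^{-2}B_f(t\epsilon)>0$. Then*
$$R_\epsilon(\hat f,f)\ \ge\ B_f(t\epsilon)\left[\Phi(z)-2\left(\frac{\nu\,t\,e^{t^2+zt}}{\sqrt b}\right)^{1/2}\right].\tag{2}$$
*Suppose instead that, for every true function, the probability of at least one false positive is at most $a$. Then (2) holds with $\nu=1$ and with $\Phi(z)-a$ in place of $\Phi(z)$.*

There is no supremum over $f$ in (2). The bound is effective up to $t^2\approx\log(\sqrt b/\nu)$, and the next theorem shows that this is the right level.

**Theorem 5.2.** *Let $0\le\gamma<1/2$, and let $f\in\mathcal B^u_{2,\infty}$ for some $u>0$. Then, in $[0,\infty]$,*
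$$\inf_{\hat f\in\mathcal E_\gamma}\ \limsup_{\epsilon\to0}\ \frac{R_\epsilon(\hat f,f)}{(\epsilon^2\log\epsilon^{-1})^{\frac{2s}{1+2s}}}=\left(\frac{1-2\gamma}{1+2s}\right)^{\frac{2s}{1+2s}}\Lambda(f).\tag{3}$$
*The inequality $\ge$ holds for every $f\in L_2([0,1])$.*

The procedures in the infimum may depend on $f$, but they must respect the budget at all functions. For example, if $\theta_v^2=2^{-(1+2s)|v|}$, then $\Lambda(f)=(1-2^{-2s})^{-1/(1+2s)}$, whereas $\mathcal R_\epsilon(f)=O(\epsilon^{4s/(1+2s)})$. For $\gamma<1/2$, knowing this function in advance does not remove the logarithm.

The margin estimator needs no knowledge of $f$ or $s$, and satisfies an upper bound of the same form.

**Theorem 5.3.** *For every $f\in L_2([0,1])$, $\epsilon$ and $\nu>0$, we have $\mathbb E_f|\mathcal T^\star\setminus\mathcal T^{\mathcal O}|\le\nu$. In particular, $\hat f_\nu^\star$ has budget $\nu$. Moreover,*
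$$R_\epsilon(\hat f_\nu^\star,f)\le B_f\big(8\epsilon\sqrt L\big)+1000\,\mathcal R_\epsilon(f),\qquad L=\log_+\frac{6\mathcal R_\epsilon(f)}{\nu\epsilon^2}.\tag{4}$$

Combining (2) and (4) gives a comparison that involves no choice of rate.

**Corollary 5.1.** *There is an absolute constant $C$ such that, for every $\epsilon$, every $f\in L_2([0,1])$ and every tree-structured estimator $\hat f$ with budget 1 at noise level $\epsilon$,*
$$R_{\epsilon/14}(\hat f^\star_1,f)\le C\,R_\epsilon(\hat f,f).$$

### 5.3. Maxiset results

Call a set of functions *erasure-stable* if it is closed under setting any collection of wavelet coefficients to zero. Besov and weak Besov spaces have this property, as do $\mathcal M_s$ and $\mathcal M_s^{\mathcal O}$.

**Theorem 5.4.** *Let $s>0$.*

1. *If $0\le\gamma<1/2$, then $\hat f_1^\star$ is ideal in $\mathcal{TS}_\gamma$, and its maxiset is $\mathcal M_s$.*
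2. *If $1/2\le\gamma<1$, then $\mathcal{TS}_\gamma$ has no ideal member. The union of the maxisets of its members is $\mathcal M_s^{\mathcal O}$, but every erasure-stable subset of one of these maxisets is contained in $\mathcal M_s$.*
3. *If $\gamma\ge1$, then $\hat f^\star_{n_\epsilon}$ is ideal in $\mathcal{TS}_\gamma$, and its maxiset is $\mathcal M_s^{\mathcal O}$.*

## 6. Conclusions

With a bounded expected number of false positives, tree-structured estimators can enlarge the Hard Tree maxiset to its linear span and no further. The gain comes from energy spread along a branch, which the Hard Tree estimator overlooks.

The rest of the gap to the Tree-Oracle has to be paid for in false positives. Any single function of the oracle's maxiset can be reached with $O(\sqrt{n_\epsilon})$ of them, and no smaller power suffices outside $\mathcal M_s$. An erasure-stable class not contained in $\mathcal M_s$ cannot be reached with any power smaller than one.

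We do not claim that a single procedure attains the constant (3) at all functions. The constants of Definition 3.1 would also need calibration before practical use.

## 7. Appendix

When we write "take $\epsilon=1$", we divide all coefficients by $\epsilon$, leave $\mathbb T_\epsilon$ unchanged, and write $\mathcal R=\epsilon^{-2}\mathcal R_\epsilon(f)$.

### 7.1. Proof of Proposition 5.1

Let $\mathcal T$ be a tree and $v\in\partial\mathcal T_f(\lambda)$. If $v\notin\mathcal T$, then $\mathcal C(v)\subseteq\mathcal T^c$. The remaining nodes $v$ lie above distinct leaves of $\mathcal T$ and have $E_v\le\lambda^2$. Hence
$$B_f(\lambda)\le\|\theta\|^2_{\mathcal T^c}+\lambda^2\,\mathrm{lf}(\mathcal T),\qquad\text{and in particular}\qquad B_f(t\epsilon)\le(1+t^2)\mathcal R_\epsilon(f).\tag{5}$$
If $\sigma_n(f)=O(n^{-2s})$, taking $n=\lceil\lambda^{-r}\rceil$ in (5) gives $f\in W_r^\star$, because $2sr=2-r$.

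Conversely, let $f\in W_r^\star$. Since $B_f$ is bounded, $B_f(\lambda)\le C\lambda^{2-r}$ for all $\lambda>0$. The leaves of $\mathcal T_f(\lambda)$ have disjoint sets of descendants. So at most $B_f(2^{i+1}\lambda)/(2^i\lambda)^2$ of them satisfy $2^i\lambda<\sqrt{E_v}\le2^{i+1}\lambda$. Summing over $i\ge0$ yields
$$\mathrm{lf}(\mathcal T_f(\lambda))\le C'\lambda^{-r}.\tag{6}$$
Taking $\lambda=(C'/n)^{1/r}$ proves assertion 1.

Since $\mathrm{lf}(\mathcal T\cup\mathcal T')\le\mathrm{lf}(\mathcal T)+\mathrm{lf}(\mathcal T')$, assertion 1 shows that $\mathcal M_s$ is a vector space. The Besov condition in its definition is equivalent to $\|\theta\|^2_{\mathbb T_\epsilon^c}=O(\rho_\epsilon)$, which holds on $\mathcal M_s^{\mathcal O}$.

If $f\in\mathcal M_s$, the tree $\mathcal T_f(\lambda_\epsilon)\cap\mathbb T_\epsilon$ leaves out energy $O(\rho_\epsilon)$. By (6), it has $O(\lambda_\epsilon^{-r}j_{\lambda_\epsilon})=O(n_\epsilon)$ nodes. Thus $f\in\mathcal M_s^{\mathcal O}$.

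Finally, let $\theta_v^2=|v|^{2s}2^{-(1+2s)|v|}$. Choose $j$ with $2^j\asymp n_\epsilon$. For small $\epsilon$, the tree $\{|v|<j\}$ lies in $\mathbb T_\epsilon$ and leaves out energy of order $(j2^{-j})^{2s}\asymp\rho_\epsilon$. So $f\in\mathcal M_s^{\mathcal O}$. On the other hand, for any $j\ge1$, a tree with at most $2^{j-1}$ leaves misses at least half of level $j$. Hence $\sigma_{2^{j-1}}(f)\ge\frac12j^{2s}2^{-2sj}$, and $f\notin W_r^\star$. □

### 7.2. Proof of Proposition 5.2

Since $\mathcal H_f(\lambda)\subseteq\mathcal T_f(\lambda)\cap\{|v|<j_\lambda\}$, (1) gives $MS(\hat f_\infty)\subseteq\mathcal M_s$. The same inclusion holds for sums, by Proposition 5.1.

Conversely, let $f\in\mathcal M_s$. For $i\ge1$, put $\mathcal T_i=\mathcal T_f(2^{-i})\cap\{|v|<2i\}$, so that $\|\theta\|^2_{\mathcal T_i^c}=O(2^{-i(2-r)})$. For each leaf of $\mathcal T_i$, choose one descendant at level $2i-1$, and let $A_i$ be the set of chosen nodes. By (6), $|A_i|=O(2^{ir})$.

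Let $g$ have coefficients $\pm2^{1-i}$ on $A_i$, with the sign of $\theta_v$ (positive if $\theta_v=0$), and zero coefficients outside $\bigcup_iA_i$. Its energy on $A_i$ is $O(2^{-i(2-r)})$.

If $2^{-i-1}<\lambda\le2^{-i}$, then $j_\lambda\ge2i$. Both $\mathcal H_{f+g}(\lambda)$ and $\mathcal H_{-g}(\lambda)$ therefore contain $A_1\cup\dots\cup A_i$, and hence $\mathcal T_i$. They leave out energy $O(2^{-i(2-r)})$ of $f+g$ and $-g$ respectively. By (1), both terms of $f=(f+g)+(-g)$ belong to $MS(\hat f_\infty)$.

We now construct $f_0$. Put $H_l=2^l$ and $d_l=\lceil sH_l\rceil$, and choose $l_0\ge1$ such that $l\le sH_l$ for all $l\ge l_0$. The sets $\mathcal C((l,1))$, $l\ge l_0$, are disjoint. From each of the $2^{H_l}$ descendants of $(l,1)$ at level $l+H_l$, start a downward path with $d_l$ nodes. Give these nodes the coefficient
$$a_l=\big(2^{-(1+2s)H_l}/d_l\big)^{1/2},$$
and set all other coefficients to zero.

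The $l$-th group of paths has energy $2^{-2sH_l}$ and lies at levels at most $(1+2s)H_l$. This gives $f_0\in\mathcal B_{2,\infty}^{s/(1+2s)}$. The groups up to the $l$-th are covered by a tree with at most $2^{H_l+1}$ leaves. So for $2^{H_l+1}\le n<2^{H_{l+1}+1}$ we have $\sigma_n(f_0)=O(2^{-2sH_{l+1}})=O(n^{-2s})$. Hence $f_0\in\mathcal M_s$.

Choose $\epsilon$ with $\lambda_\epsilon=2a_l$. With probability at least $1-2^{j_{\lambda_\epsilon}+1}\epsilon^{m^2/8}\to1$, we have $\epsilon|\xi_v|\le\lambda_\epsilon/2$ on $\mathbb T_\epsilon$. Every $\hat f_p$ then discards the whole $l$-th group, whose energy is
$$(a_l^2d_l)^{2s/(1+2s)}\asymp\rho_\epsilon(\log\epsilon^{-1})^{2s/(1+2s)}.\qquad\square$$

### 7.3. Proof of Theorem 5.1

Take $\epsilon=1$. The set $A=\{v\in\partial\mathcal T_f(t):E_v>0\}$ is finite, $E_v\le t^2$ on $A$, and $\sum_AE_v=b$. For $v\in A$, let $D_v$ be the indicator that $\hat f$ has a nonzero coefficient in $\mathcal C(v)$. Put
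$$Z_v=E_v^{-1/2}\sum_{w\in\mathcal C(v)}\theta_w(\hat\theta_w-\theta_w),\qquad Y=\sum_{v\in A}E_vD_v\mathbf 1\{Z_v\le z\}\in[0,b].$$
Under $\mathbb P_f$, the $Z_v$ are independent standard Gaussian variables. The loss is at least $\sum_AE_v(1-D_v)$, so
$$R_\epsilon(\hat f,f)\ge b\,\Phi(z)-\mathbb E_fY.\tag{7}$$

Let $\eta>0$ satisfy $\eta E_v\le1$ on $A$. Draw a random function by erasing the coefficients of $f$ on $\mathcal C(v)$ with probability $\eta E_v$, independently for $v\in A$. The resulting law $\mathbb Q$ of the data satisfies
$$\frac{d\mathbb Q}{d\mathbb P_f}=\prod_{v\in A}(1-\eta E_v+\eta E_vL_v),\qquad L_v=e^{-\sqrt{E_v}Z_v-E_v/2}.$$
The factors are independent. Bounding the Kullback–Leibler divergence of each by its $\chi^2$-divergence gives
$$\mathrm{KL}(\mathbb Q,\mathbb P_f)\le\sum_A\eta^2E_v^2(e^{E_v}-1)\le\eta^2t^2e^{t^2}b.\tag{8}$$

Given the data, the erasures are independent, with probabilities
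$$\pi_v=\frac{\eta E_vL_v}{1-\eta E_v+\eta E_vL_v}\ge\eta E_v\min(L_v,1).$$
Thus $\sum_A\pi_vD_v\ge\mu Y$, where $\mu=\eta e^{-t^2/2-zt}$. Each erased $v$ with $D_v=1$ accounts for a distinct false positive, so $\mu\,\mathbb E_{\mathbb Q}Y\le\nu$. By (8) and Pinsker's inequality,
$$\mathbb E_fY\le\frac{\nu e^{t^2/2+zt}}\eta+\eta\,t\,e^{t^2/2}b^{3/2}.\tag{9}$$
If $\eta E_v>1$ for some $v\in A$, then $\eta t\sqrt b>1$ and (9) is trivially true. We may therefore minimize (9) over all $\eta>0$. Together with (7), this gives (2).

For the last assertion, the conditional probability that no erased node has $D_v=1$ is at most $e^{-\mu Y}$. Hence $\mathbb E_{\mathbb Q}(1-e^{-\mu Y})\le a$. Since $Y\le b(1-e^{-\mu Y})+1/\mu$, we get $\mathbb E_{\mathbb Q}Y\le ab+1/\mu$, and conclude as before. □

### 7.4. Proof of Theorem 5.2

Put $\ell=\log\epsilon^{-1}$ and $\beta_0=r(\frac12-\gamma)=\frac{1-2\gamma}{1+2s}$.

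*Lower bound.* We may assume that $\Lambda(f)>0$. Let $0<\Lambda'<\Lambda(f)$, $0<\beta<\beta_0$ and $t=\sqrt{\beta\ell}$. Since $t\epsilon$ takes all small positive values, $B_f(t\epsilon)\ge\Lambda'(t\epsilon)^{2-r}$ along a sequence $\epsilon\to0$. Along this sequence, for fixed $z$,
$$\nu te^{t^2+zt}b^{-1/2}\le\epsilon^{\beta_0-\beta+o(1)}\to0.$$
By (2), the upper limit in (3) is at least $\Phi(z)\Lambda'\beta^{1-r/2}$. Let $z\to\infty$, $\beta\to\beta_0$ and $\Lambda'\to\Lambda(f)$.

*Upper bound: construction.* Assume that $\Lambda(f)<\infty$. Fix $\beta>\beta_1>\beta_0$, and put $t=\sqrt{\beta\ell}$ and $t_i=\sqrt{\beta_i\ell}$ for $i=0,1$. By (6), the tree $\mathcal T=\mathcal T_f(t\epsilon)$ has $n=O(\epsilon^{-r})$ leaves. By the Besov condition, it has $d=O(\ell)$ levels. For $v\in\mathcal T$, define, using the coefficients of the fixed function $f$,
$$a_v=\frac{\sqrt{E_v}}\epsilon>t,\qquad X_v=\frac1{\epsilon\sqrt{E_v}}\sum_{w\in\mathcal C(v)}\theta_w\hat\theta_w.$$
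Under any $\mathbb P_g$, $X_v$ is Gaussian with variance one. Its mean is $a_v$ if $g=f$, and zero if $v$ is void for $g$. The variables attached to distinct leaves are independent. Let
$$N=\#\{w\text{ leaf of }\mathcal T:|X_w-a_w|>2t_0\},\qquad p_0=2\bar\Phi(2t_0),\qquad h=\ell\sqrt{np_0+1}.$$

Call $v\in\mathcal T$ *heavy* if $a_v>4\sqrt\ell$, and *light* otherwise. Assign to each light node $v$ a leaf $w(v)$ of $\mathcal T$ in $\mathcal C(v)$.

- A heavy node is kept if $X_v>2\sqrt\ell$.
- A light node is kept if $X_{w(v)}>t_1$ and $N\le np_0+h$.

The estimator is $\alpha\phi+\sum_{v\text{ kept}}\theta_v\psi_v$.

*Risk at $f$.* A heavy node is discarded with probability at most $\epsilon^2$. By Chebyshev's inequality, a light node is discarded with probability at most $\bar\Phi(t-t_1)+\ell^{-2}=o(1)$. The light nodes carry energy at most $B_f(4\epsilon\sqrt\ell)=O(\rho_\epsilon)$. The risk is therefore at most $B_f(t\epsilon)+o(\rho_\epsilon)$, and the upper limit in (3) is at most $\beta^{1-r/2}\Lambda(f)$.

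*Budget.* Let $g$ be arbitrary. Heavy nodes contribute at most $nd\epsilon^2=o(1)$ expected false positives.

Suppose that $K$ leaves of $\mathcal T$ are void for $g$, and put $q=\bar\Phi(t_0)$. For small $\epsilon$ we have $p_0\le q/2$ and $h\ge1$. Every leaf is counted in $N$ with probability at least $p_0$, because a two-sided Gaussian tail is smallest at mean zero. A void leaf is counted whenever $X_w<-t_0$, hence with probability at least $q$. Therefore
$$M:=\mathbb E_gN-np_0\ge Kq/2.$$
Let $N_w$ be the count $N$ with the leaf $w$ omitted. We claim that
$$q\sum_{w\text{ void leaf}}\mathbb P_g(N_w\le np_0+h)\le10h.\tag{10}$$
If $M\le4h$, the left side is at most $Kq\le8h$. If $M>4h$, then $\mathbb E_gN_w-np_0-h\ge M/2$ and $\mathrm{Var}_gN_w\le np_0+M$. The left side is then at most
$$2M\cdot\frac{4(np_0+M)}{M^2}\le8\Big(\frac h4+1\Big)\le10h.$$

If a light node $v$ is void, so is $w(v)$, and each leaf is assigned to at most $d$ nodes. Since $X_w$ and $N_w$ are independent, (10) bounds the expected number of light false positives by $10\,d\,h\,\bar\Phi(t_1)/\bar\Phi(t_0)$.

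Finally, $np_0=O(\epsilon^{-r+2\beta_0})=O(\epsilon^{-2r\gamma})$, so $h=O(\ell\epsilon^{-r\gamma})$. Also $\bar\Phi(t_1)/\bar\Phi(t_0)=\epsilon^{(\beta_1-\beta_0)/2+o(1)}$. The expected number of false positives is thus $o(n_\epsilon^\gamma)$, uniformly in $g$. Letting $\beta\downarrow\beta_0$ completes the proof. □

### 7.5. Proof of the results on tree-structured estimators

#### 7.5.1. Technical lemmas and their proof

In the three lemmas we take $\epsilon=1$.

**Lemma 7.1.** *Every tree-structured estimator has risk at least $\mathcal R/64$.*

*Proof.* Chernoff's bound gives $\mathbb P(\chi^2_l<l/64)\le(e/64)^{l/2}$, and $4\sqrt{e/64}<5/6$. Summing over trees, any random tree $\mathcal T$ satisfies
$$\mathbb E\Big(\frac{|\mathcal T|}{64}-\|\xi\|^2_{\mathcal T}\Big)\le\frac1{64}\sum_{l\ge1}l\,(5/6)^l<\frac12.$$
The risk equals $1+\mathbb E(\|\theta\|^2_{\mathcal T^c}+\|\xi\|^2_{\mathcal T})$. It is therefore at least $\frac12+\mathbb E(\|\theta\|^2_{\mathcal T^c}+|\mathcal T|/64)\ge\mathcal R/64$. □

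**Lemma 7.2.** *Let $u\in\mathbb T_\epsilon$ satisfy $G_u(\theta,c_0)\le0$, and let $c^2\ge2c_0^2+24$. Write $G=G_u(\hat\theta,c)$ and $\mathcal F=\mathcal F_u(\hat\theta,c)$. Then, for $\tau\ge0$,*
$$\mathbb E\big[|\mathcal F|\mathbf 1\{G>\tau\}\big]\le e^{-\tau/8},\qquad\mathbb E\big[\|\xi\|_{\mathcal F}^2\mathbf 1\{G>0\}\big]\le2.$$

*Proof.* If $G>\tau$, then $c^2|\mathcal F|+\tau<2c_0^2|\mathcal F|+2\|\xi\|^2_{\mathcal F}$. Hence
$$\mathbf 1\{G>\tau\}\le\exp\big(\|\xi\|^2_{\mathcal F}/4-3|\mathcal F|-\tau/8\big).$$
For a fixed block $S$ with $l$ nodes, $\mathbb Ee^{\|\xi\|_S^2/4}=2^{l/2}$ and $\mathbb E\|\xi\|_S^2e^{\|\xi\|_S^2/4}=2l\,2^{l/2}$. Sum over all blocks at $u$, and use $\sum_ll(4\sqrt2e^{-3})^l\le\sum_ll(0.3)^l<1$. □

The hypothesis on $u$ holds at every node of $\partial\mathcal T(\theta,c_0,0)\cap\mathbb T_\epsilon$, and at every void node of $\mathbb T_\epsilon$.

**Lemma 7.3.** *For any data-dependent margin $\tilde\tau\ge0$, the estimator with tree $\mathcal T=\mathcal T(\hat\theta,15,\tilde\tau)$ has risk at most $\mathbb EB_f(2\sqrt{\tilde\tau})+907\,\mathcal R$.*

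*Proof.* Apply (P2) and Lemma 7.2, with $(c_0,c)=(1,15)$, on $\partial\mathcal T^{\mathcal O}\cap\mathbb T_\epsilon$. This gives
$$1+\mathbb E\|\xi\|^2_{\mathcal T}\le1+|\mathcal T^{\mathcal O}|+2(|\mathcal T^{\mathcal O}|+1)\le3\mathcal R.$$
The rest of the loss is $\sum_{u\in\partial\mathcal T}E_u$. For $u\in\partial\mathcal T$, put $S_u=\mathcal T^{\mathcal O}\cap\mathcal C(u)$. Either $S_u$ is empty, or it is a block at $u$ and $G_u(\hat\theta,15)\le\tilde\tau$. In both cases $\|\hat\theta\|^2_{S_u}\le225|S_u|+\tilde\tau$. Therefore
$$E_u\le2\tilde\tau+\delta_u,\qquad\delta_u=450|S_u|+2\|\xi\|^2_{S_u}+\|\theta\|^2_{\mathcal C(u)\setminus\mathcal T^{\mathcal O}}.$$
So $E_u\le4\tilde\tau$ or $E_u\le2\delta_u$. The nodes of the first kind contribute at most $B_f(2\sqrt{\tilde\tau})$ in total. For the others, the sets $\mathcal C(u)$ are disjoint, so $\mathbb E\sum_u2\delta_u\le904\,\mathcal R$. □

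#### 7.5.2. Proof of Theorem 5.3

Take $\epsilon=1$. Put $\mathcal T_0=\mathcal T(\theta,10,0)\subseteq\mathcal T^{\mathcal O}$, $n=|\mathcal T_0|$, $\mathcal T_1=\mathcal T(\hat\theta,6,0)$ and $D=\mathcal T_0\setminus\mathcal T_1$.

Using (P1), compare $\mathcal T_0$ with $\mathcal T_0\cap\mathcal T_1$, and $\mathcal T_1$ with $\mathcal T_0\cup\mathcal T_1$. We obtain $\|\theta\|_D^2\ge100|D|$ and $\|\hat\theta\|_D^2\le36|D|$, whence $\|\xi\|_D^2\ge16|D|$. Thus $\hat n\ge n/2$ on the event $\Omega=\{\|\xi\|^2_{\mathcal T_0}\le8n\}$.

We have $\mathbb P(\Omega^c)\le2^{n/2}e^{-2n}\le e^{-n}$, and $\Omega$ is independent of the data outside $\mathcal T_0$. The margin satisfies $\hat\tau\ge8\log_+\frac{3(n+2)}{2\nu}$ on $\Omega$, and $\hat\tau\ge8\log_+\frac3\nu$ always. Apply (P2) and Lemma 7.2, with $(c_0,c)=(10,15)$, on $\partial\mathcal T_0\cap\mathbb T_\epsilon$:
$$\mathbb E|\mathcal T^\star\setminus\mathcal T_0|\le(n+1)\Big(\frac{2\nu}{3(n+2)}+\frac\nu3e^{-n}\Big)\le\nu.$$
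This proves the first assertion.

Next, (P2) and Lemma 7.2 with $(c_0,c)=(1,6)$ give $\mathbb E(\hat n+1)\le2(|\mathcal T^{\mathcal O}|+1)\le2\mathcal R$. So $X=(\hat n+1)/(2\mathcal R)$ has mean at most one, and $\hat\tau\le16\max(L,X)$. By (5),
$$B_f(2\sqrt{\hat\tau})\le B_f(8\sqrt L)+(1+64X)\mathcal R.$$
Lemma 7.3 now gives (4). □

#### 7.5.3. Proof of Corollary 5.1

Put $R=\epsilon^{-2}R_\epsilon(\hat f,f)\ge1$. Since $\mathbb T_\epsilon\subseteq\mathbb T_{\epsilon/14}$, Lemma 7.1 gives $\mathcal R_{\epsilon/14}(f)\le\mathcal R_\epsilon(f)\le64R\epsilon^2$.

Let $L'=\log(6\cdot64\cdot196\,R)$ and $t=\frac8{14}\sqrt{L'}$, so that $3t^2\le L'$. By (4) at noise level $\epsilon/14$, it suffices to bound $b=\epsilon^{-2}B_f(t\epsilon)$ by an absolute multiple of $R$.

If $b>0$, apply (2) to $\hat f$ with $z=0$ and $\nu=1$. If the bracket is at least $1/4$, then $b\le4R$. Otherwise,
$$b<4096\,t^2e^{2t^2}\le4096\,e^{3t^2}\le4096\,e^{L'},$$
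which is also an absolute multiple of $R$. □

#### 7.5.4. Proof of Theorem 5.4

By Lemma 7.1 and Proposition 5.1, every tree-structured procedure satisfies
$$MS(\hat f)\subseteq\mathcal M_s^{\mathcal O}\subseteq\mathcal B_{2,\infty}^{s/(1+2s)}.\tag{11}$$

*Assertion 1.* The lower bound of Theorem 5.2 and (11) give $MS(\hat f)\subseteq\mathcal M_s$ for all $\hat f\in\mathcal{TS}_\gamma$. By Theorem 5.3, $\hat f_1^\star\in\mathcal{TS}_\gamma$. If $f\in\mathcal M_s$, then $\mathcal R_\epsilon(f)=O(\rho_\epsilon)$ and $L=O(\log\epsilon^{-1})$, so both terms of (4) are $O(\rho_\epsilon)$.

*Assertion 3.* If $f\in\mathcal M_s^{\mathcal O}$ and $\nu=n_\epsilon$, then $L=O(1)$. The claim follows from Theorem 5.3, (5) and (11).

*Assertion 2, the union of the maxisets.* Fix $f\in\mathcal M_s^{\mathcal O}$. We construct a member of $\mathcal{TS}_{1/2}$ whose maxiset contains $f$.

Take $\epsilon=1$, let $\mathcal T^{\mathcal O}$ be the oracle tree of $f$, and put $n=|\mathcal T^{\mathcal O}|=O(n_\epsilon)$. If $n=0$, use the empty tree. Otherwise put
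$$U=\|\hat\theta-\theta\|^2_{\mathcal T^{\mathcal O}}-n,\qquad\tilde\tau=8\log_+(U/\sqrt n),$$
and use the tree $\mathcal T^{\mathcal O}\cap\mathcal T(\hat\theta,15,\tilde\tau)$.

Under $\mathbb P_f$, we have $\mathbb E\tilde\tau\le8\,\mathbb E|U|/\sqrt n\le8\sqrt2$. Intersecting with $\mathcal T^{\mathcal O}$ increases the loss by at most $\mathcal R$. By Lemma 7.3 and (5), the risk at $f$ is $O(\mathcal R)$.

Now let the true function be $g$, with coefficients $\theta'$. Let $D$ be the set of nodes of $\mathcal T^{\mathcal O}$ that are void for $g$, and put $K=|D|$. There are at most $K$ false positives, so we may assume that $K>\sqrt n$. Since $\mathcal T^{\mathcal O}\setminus D$ is a tree, (P1) gives
$$\Delta:=\|\theta'-\theta\|^2_{\mathcal T^{\mathcal O}}\ge\|\theta\|_D^2\ge K.$$
The variable $U$ has mean $\Delta$ and variance $2n+4\Delta$. Hence $\mathbb P_g(U<K/2)\le8n/K^2+16/K$.

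When $U\ge K/2$, a node $v\in D$ is kept only if $G_v(\hat\theta,15)>8\log_+\frac K{2\sqrt n}$. By Lemma 7.2, this has probability at most $2\sqrt n/K$. The expected number of false positives is therefore at most
$$K\Big(\frac{8n}{K^2}+\frac{16}K+\frac{2\sqrt n}K\Big)\le10\sqrt n+16=O(n_\epsilon^{1/2}).$$
With (11), this identifies the union as $\mathcal M_s^{\mathcal O}$.

*Assertion 2, erasure-stable sets.* Let $\hat f\in\mathcal{TS}_\gamma$ have budget $\nu=O(n_\epsilon^\gamma)$, with $\gamma<1$. Let $f$ belong to an erasure-stable subset of $MS(\hat f)$. For $\omega$ in the compact space of $\{0,1\}$-valued arrays, let $f_\omega=\alpha\phi+\sum_v\omega_v\theta_v\psi_v$.

The map $\omega\mapsto f_\omega$ is continuous into $L_2$. The map $g\mapsto R_\epsilon(\hat f,g)$ is lower semicontinuous, being the supremum over $M$ of the continuous maps $g\mapsto\mathbb E_g\min(\|\hat f-g\|_2^2,M)$. So the sets
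$$\{\omega:\ R_\epsilon(\hat f,f_\omega)\le i\rho_\epsilon\text{ for all }\epsilon<\epsilon_0/i\},\qquad i\ge1,$$
are closed, and they cover the space. By Baire's theorem, one of them contains all the arrays with certain prescribed values on $\{|v|<j_0\}$, for some $j_0$.

Let $t^2=\beta\log\epsilon^{-1}$ with $0<\beta<r(1-\gamma)$, and let $A=\{v\in\partial\mathcal T_f(t\epsilon):|v|\ge j_0\}$. Then
$$\sum_AE_v\ge B_f(t\epsilon)-2^{j_0}t^2\epsilon^2.$$
Draw $\omega$ as follows. It takes the prescribed values on $\{|v|<j_0\}$. On each $\mathcal C(v)$, $v\in A$, it is constant and equal to an independent fair coin $\omega_v$. It is zero elsewhere.

Define $D_v$ as in Section 7.3, and put $p_v=\mathbb P(D_v=1\mid\omega_v=0)$. The budget implies $\sum_Ap_v\le2\nu$. The likelihood ratio of $\omega_v=1$ to $\omega_v=0$ has second moment $e^{E_v/\epsilon^2}\le e^{t^2}$. By the Cauchy–Schwarz inequality,
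$$\mathbb P(D_v=1\mid\omega_v=1)\le(p_ve^{t^2})^{1/2}\le\tfrac12(1+p_ve^{t^2}).$$
Averaging the risk over $\omega$ gives, for small $\epsilon$,
$$i\rho_\epsilon\ge\frac14\sum_AE_v(1-p_ve^{t^2})\ge\frac14\sum_AE_v-\frac12\nu t^2e^{t^2}\epsilon^2.$$
By the choice of $\beta$, the last term is $o(\rho_\epsilon)$. Hence $B_f(t\epsilon)=O(\rho_\epsilon)=O((t\epsilon)^{2-r})$, so $f\in W_r^\star$. By (11), $f\in\mathcal M_s$.

Finally, let $1/2\le\gamma<1$. An ideal member of $\mathcal{TS}_\gamma$ would have the union $\mathcal M_s^{\mathcal O}$ as its maxiset. This set is erasure-stable, so it would be contained in $\mathcal M_s$, contradicting Proposition 5.1. □
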